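# The Limits of Local Search for Multiple-Source Adaptation

Claude

*Autonomous unpublished manuscript*

## Abstract

Given $p$ predictors, each with loss at most $\epsilon$ on its own domain, some distribution-weighted combination of them has loss at most $\epsilon$ on every mixture of the domains. Hoffman, Mohri and Zhang search for it by locally minimizing a function of the combination weights and the $p$ source losses. We determine the best guarantee that this approach can give for the cross-entropy loss, over all choices of that function. For small $\epsilon$, every objective has, on some instance, a local minimum with loss at least $(\frac14-o(1))\,\epsilon\ln p$. An explicit difference-of-convex objective has loss at most $(\frac14+o(1))\,\epsilon\ln p$ at all of its stationary points, so the constant is optimal. The lower bound uses no complexity assumption and extends to large neighborhoods: a constant-factor guarantee requires moves that rescale weights by a power of $p$. We also give an instance on which the original algorithm, started from uniform weights, never improves on a loss of order $\epsilon\sqrt p$.

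## 1 Introduction

A learner often has accurate predictors for several source domains and must serve a population that mixes these domains in unknown proportions. Mansour et al. (2008, 2009) formalized this *multiple-source adaptation* (MSA) problem. They showed that a distribution-weighted combination, for a suitable weight vector $z$, is accurate on all mixtures at once. Their proof uses Brouwer's theorem and gives no way to find $z$.

Hoffman et al. (2018) extended the theory to the cross-entropy loss and cast the search for $z$ as a difference-of-convex (DC) program. Their algorithm is guaranteed only to reach a stationary point. That point was globally optimal in their experiments, and they left open whether it always is. Cortes et al. (2021) use the same approach with estimated domain probabilities. More recent work changes the combination rule, through minimax routing (Dann et al., 2025; Cortes et al., 2026) or through a convex program with an a posteriori certificate (Zemer et al., 2026). The last of these also reports experiments in which the DC algorithm is worse than uniform weighting. We know of no worst-case analysis of its stationary points.

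A bad local minimum of one objective would leave an obvious remedy, which is to use another objective. In combinatorial optimization this is called non-oblivious local search, and it can give optimal approximation ratios (Khanna et al., 1998; Filmus and Ward, 2014). Is there an objective for MSA whose local minima are all robust?

We show that there is none, and we determine the unavoidable factor. Theorem 1 gives a lower bound of $\frac14\ln p-O(\ln\ln p)$ for all objectives that depend on the weights and the source losses. Theorem 4 matches its leading term with a small change to the DC program. Proposition 3 shows that the original program is far from this limit.

The closest impossibility results that we know come from economics. Saari and Simon (1978) and Saari (1985) showed that price mechanisms using limited local information about excess demand cannot always reach an equilibrium. Those results concern exact equilibria of general economies. Here the loss functions are restricted enough that a nontrivial approximation is possible, and the task is to find its value.

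## 2 Problem setup

Let $\mathcal X$ and $\mathcal Y$ be finite. An *instance* consists of distributions $\mathscr D_1,\dots,\mathscr D_p$ on $\mathcal X\times\mathcal Y$ and normalized predictors $h_k\colon\mathcal X\times\mathcal Y\to(0,1)$. The sources have positive marginals $\mathscr D_k(x)$ and a common conditional distribution. We write
$$\mathcal L(\mathscr D,h)=\mathbb E_{(x,y)\sim\mathscr D}[-\ln h(x,y)].$$
The instance is *$\epsilon$-accurate* if $\mathcal L(\mathscr D_k,h_k)\le\epsilon$ for all $k$.

For $z$ in the simplex $\Delta$, let $\mathscr D_z=\sum_kz_k\mathscr D_k$ and
$$h_z(x,y)=\sum_{k=1}^p\frac{z_k\mathscr D_k(x)}{\mathscr D_z(x)}\,h_k(x,y),\qquad L_k(z)=\mathcal L(\mathscr D_k,h_z).$$
This is the normalized rule of Hoffman et al. (2018) with smoothing parameter $\eta=0$, the form used in their recognition experiments. Its largest loss over all target mixtures is $\max_kL_k(z)$. By convexity of the loss,
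$$z\cdot L(z)\le\epsilon. \tag{1}$$
Their existence theorem, together with compactness, gives a $z$ with $\max_kL_k(z)\le\epsilon$.

An *objective* is a lower semicontinuous function $\Psi\colon\Delta\times\mathbb R_+^p\to\mathbb R\cup\{+\infty\}$ such that $\Psi(z^0,\cdot)$ is finite for some $z^0$. It may depend on $p$ and $\epsilon$. On a given instance, the learner minimizes
$$F(z)=\Psi(z,L(z)).$$
Hoffman et al. use $\Psi_0(z,L)=\max_kL_k-z\cdot L$. The definition also covers smoothed maxima, residuals of their fixed-point equation, barriers, and closed constraints on $z$.

For $R\ge1$, a point $z$ with $F(z)<\infty$ is an *$R$-local minimum* if it minimizes $F$ both over some neighborhood in $\Delta$ and over
$$\{z'\in\Delta:\ z_k/R\le z'_k\le Rz_k\text{ for all }k\}.$$
The case $R=1$ is an ordinary local minimum.

## 3 Theoretical analysis

### 3.1 Lower bound for all objectives

Define
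$$\kappa(R)=\frac{R-1}{2(R+1)\ln R},\qquad\kappa(1)=\frac14 .$$
This function is decreasing, since $\kappa(e^y)=\tanh(y/2)/(2y)$.

**Theorem 1.** *There is an absolute constant $A$ with the following property. Let $p\ge3$, $R\ge1$ and $0<\epsilon\le p^{-7}$. For every objective, there are an $\epsilon$-accurate instance and an $R$-local minimum $z$ such that*
$$\max_kL_k(z)\ \ge\ \epsilon\,\big[\kappa(R)(\ln p-A\ln\ln p)-A\big].$$
*The instance has two labels and at most $p+10$ input points.*

The proof is in Appendices A and B. For $R=1$, the factor is $\frac14\ln p-O(\ln\ln p)$. Searching exhaustively over all ways of rescaling the weights by factors up to two changes little, since $\kappa(2)>0.24$. To guarantee a loss of $B\epsilon$ for a fixed $B\ge1$ and large $p$, one needs $R\ge p^{\Omega(1/B)}$.

The theorem limits every guarantee that rests on local optimality alone, as does the guarantee of a descent method with an arbitrary starting point. It does not say that a specially initialized run must reach the bad minimum. It also does not cover objectives that use more about the instance than $L(z)$.

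### 3.2 Proof idea

An objective cannot distinguish two instances at a point $z$ where their loss vectors agree. We build a compact set of pairs $(z,L)$, all with a large loss, such that each pair is realized by an instance whose nearby pairs stay in the set. Minimizing $\Psi$ over this set then selects an instance and a bad local minimum. Such sets are familiar from viability theory (Aubin, 1991).

Every instance has a robust weight, so the set must use different instances in different places. Each of its pairs has a *carrier*, a source with large loss and small weight. The search can repair the carrier by raising its weight. We use that motion to raise the loss of a successor, chosen with weight at most $1/p$.

The search can try to prevent this by raising the successor's weight first. However, the successor's own errors can add about $\epsilon/4$ to its loss for each unit increase in the logarithm of its weight. Changing the instance then preserves this loss while freeing the successor's error budget for reuse. In both cases the successor reaches a loss of about $\frac14\epsilon\ln p$ while its weight is still small, and it becomes the next carrier. The main work is to make this succession repeatable indefinitely with only $p$ sources.

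### 3.3 Fixed accuracy and the squared loss

For the squared loss, the predictors are real-valued and $h_z(x)$ uses the same weights.

**Corollary 2.**

*(a) For any $p$ and $\epsilon>0$, the inequality of Theorem 1 holds with $p$ replaced by $p'=\min\{p,\lfloor\epsilon^{-1/7}\rfloor\}$, provided $p'\ge3$.*

*(b) There are constants $c_0>0$ and $p_0$ such that, for the squared loss, all $p\ge p_0$ and all $\epsilon>0$, every objective has a local minimum with $\max_kL_k\ge(1+c_0)\epsilon$ on some $\epsilon$-accurate instance.*

Thus, for neither loss does local optimality imply the guarantee $\epsilon+\delta$ of the existence theorem. The factor in (b) cannot grow with $p$: for the squared loss, every stationary point of $z\cdot L(z)$ has loss at most $4\epsilon$. Appendix C proves these statements.

## 4 Algorithms

### 4.1 The original DC algorithm

The DC algorithm writes $F=\max_k(u_k-v_k)$ with $u_k$ and $v_k$ convex. At each step it linearizes the functions $v_k$ and minimizes the resulting convex upper bound.

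**Proposition 3.** *For every $p\ge257$ and all sufficiently small $\epsilon$, there is an $\epsilon$-accurate instance on three input points with the following property. Every iterate of the DC algorithm for $\Psi_0$, started from uniform weights, has loss at least $\epsilon(\sqrt{p-1}-1)/4$ on the first source.*

### 4.2 An optimal objective

Consider
$$\Psi_\beta(z,L)=\max_k\,(L_k-\beta\ln z_k),\qquad\beta>0.$$
The penalty is the usual entropic one, as in logit equilibria (McKelvey and Palfrey, 1995). The problem remains a DC program, with
$$u_k(z)=-\mathbb E_{\mathscr D_k}\Big[\ln\sum_jz_j\mathscr D_j(x)h_j(x,y)\Big]-\beta\ln z_k,\qquad v_k(z)=-\mathbb E_{\mathscr D_k}[\ln\mathscr D_z(x)].$$
A point with finite objective value is *stationary* if no feasible directional derivative is negative.

**Theorem 4.** *Let $\delta>0$, $\beta=(1+\delta)\epsilon/4$ and $\chi=1+1/\delta$. On every $\epsilon$-accurate instance, every stationary point $z$ for $\Psi_\beta$ satisfies*
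$$\max_kL_k(z)\le\Big(\sqrt{\beta\ln(p\chi)}+\sqrt{\epsilon\chi}\Big)^2 .$$
*For $\delta=(\ln p)^{-1/3}$, this is $\epsilon\big[\frac14\ln p+O((\ln p)^{2/3})\big]$.*

Both results are proved in Appendix D.

## 5 Conclusion

For the cross-entropy loss and small $\epsilon$, the best factor guaranteed by local optimality, over all objectives built from the weights and the source losses, is $(\frac14+o(1))\ln p$. A penalized DC program attains it. For the squared loss and large $p$, the corresponding factor lies between $1+c_0$ and $4$, and we leave its exact value open.

## Appendix A. An invariant set for the linearized loss

We first replace $-\ln h$ by $1-h$ and measure losses in units of $\epsilon$. Vector inequalities are coordinatewise, $\mathbf 1$ is the all-ones vector, and $e_k$ is the $k$th unit vector.

A *cell* is a pair $(d,q)$ of vectors in $\mathbb R^p_+$ with $d\ne0$. It represents one input point. Its *cost* is $q$, and its *loss* at a positive weight vector $w\in\Delta$ is the vector
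$$\frac{q\cdot w}{d\cdot w}\,d .$$
For a list of cells, costs and losses are added. The total loss $f$ and total cost $q$ satisfy
$$w\cdot f(w)=w\cdot q. \tag{2}$$
A cell can also be read as a trader in a Leontief exchange economy (see Codenotti et al., 2006), and (2) is then Walras's law.

Throughout this appendix, $R>1$, $n=R\ln p$, and we assume that
$$p\text{ exceeds a large absolute constant},\qquad n\le p^{1/200},\qquad\kappa(R)\ln p\ge20. \tag{3}$$
Set
$$\gamma=\tfrac1{10},\qquad\theta=n^{-22},\qquad\xi_0=\frac1{p\theta},\qquad\kappa'=\kappa(R)-\frac1n,\qquad C=\kappa'\ln(p\theta^3)-3 .$$
Since $\kappa(R)\ge1/(4R)$, we have $\kappa'\ge\kappa(R)/2$. It follows that $3\le C\le n/4$. Let
$$W=\{w\in\Delta:\ w\ge\mathbf 1/(np)\},\qquad N(w)=\{w'\in W:\ w/R\le w'\le Rw\}.$$
A *state* is a pair $(w,\ell)\in W\times\mathbb R^p_+$ with $w\cdot\ell=1$.

**Proposition 5.** *There is a compact set $S$ of states such that:*

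1. *Every $w\in W$ occurs in some state of $S$.*
2. *Every $(w,\ell)\in S$ has $\max_k\ell_k\ge C-1$.*
3. *For every $(w,\ell)\in S$, there is a list of at most seven cells, of cost $\mathbf 1$, whose loss $f^*$ satisfies $f^*(w)=\ell$ and $(w',f^*(w'))\in S$ for all $w'\in N(w)$.*

### A.1 Construction

**Carriers.** A carrier consists of an index $a$, a scale $\sigma$ and a profile $\rho$ of one of two types:
$$\begin{aligned}
\text{light:}&\quad\sigma\in[1/(np),\theta],&\rho(t)&=1+n^{-2}\ln(1/t);\\
\text{heavy:}&\quad\sigma\in[\theta,n^{-8}],&\rho(t)&=n^5\sigma/t.
\end{aligned}$$
Put $s=\max\{\sigma,\theta\}$. A light carrier has $1\le\rho(w_a)\le1+2/n$ on $W$.

**Valleys.** For $\tau>0$ and $u=\tau\mathbf 1$ or $u=\tau\mathbf 1+e_b$, the *valley* is the pair of cells
$$(u,\ \gamma e_a),\qquad(u+e_a,\ 4\gamma\tau\mathbf 1).$$
Write $t=w_a/\tau$ and $u\cdot w=\tau(1+\delta)$, so that $\delta=0$ or $\delta=w_b/\tau$. The loss of the valley is $gu+\alpha e_a$, where $0\le\alpha\le4\gamma$ and
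$$g=\gamma\Big(\frac t{1+\delta}+\frac4{1+\delta+t}\Big).$$
Since $t+4/(1+t)\ge3$, with equality at $t=1$,
$$g\ge\frac{\gamma\max\{3,t\}}{1+\delta},\qquad\text{and}\qquad g\le3\gamma\ \text{ if }t=1. \tag{4}$$

**Configurations of phase 0.** Such a configuration is given by a carrier. Its cells are the valley with $\tau=\sigma$ and $u=\sigma\mathbf 1$, and the cell $(\mathbf 1,(\frac12-3\gamma\sigma)\mathbf 1)$. Their loss is
$$f(w)=\big(\tfrac12+\sigma(g-3\gamma)\big)\mathbf 1+\alpha e_a. \tag{5}$$
The configuration *admits* $w$ if $w_a\le n^2s$. This phase raises all losses slightly, which pays for the side effects of the next phase.

**Configurations of phase 1.** Such a configuration is given by a carrier, a successor $b\ne a$, and numbers $\tau\in[n^2s,n^3s]$, $\xi\in[\xi_0,\theta]$ and $H$ with
$$\kappa'\ln(\xi/\xi_0)\le H+3\gamma\le\ln(\xi/\xi_0). \tag{6}$$
Its cells are the valley with $u=\tau\mathbf 1+e_b$ and the two cells
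$$\big(\xi\mathbf 1+e_b,\ (1-\tfrac2n)e_b\big),\qquad\big(\mathbf 1+me_b,\ c(\mathbf 1-e_b)\big), \tag{7}$$
where
$$c=\tfrac12-\tfrac52\gamma\tau,\qquad m=\frac H{c(1-\xi)-H\xi}.$$
We have $\tau\le n^{-5}$ and $-3\gamma\le H\le n$, so $-1\le m\le3n$ and these are valid cells. The configuration admits $w$ if
$$w_a\le n^2\tau\qquad\text{and}\qquad w_b\le\xi\le\theta/R.$$

The loss of the cells (7) is $U\mathbf 1+Ee_b$, where
$$E=P(w_b)+\Big(1-\frac2n\Big)\frac{w_b}{\xi+w_b},\qquad P(t)=\frac{cm(1-t)}{1+mt}.$$
By (2),
$$U=c(1-w_b)+(1-\tfrac2n)w_b-w_bE. \tag{8}$$
The choice of $m$ and the formula $P'(t)=-cm(1+m)/(1+mt)^2$ give
$$P(\xi)=H,\qquad|P'|\le6n^2\text{ on }[0,\theta],\qquad|U-c|\le2n\theta\text{ if }w_b\le\theta. \tag{9}$$
The total loss of the configuration is
$$f(w)=(U+\tau g)\mathbf 1+(g+E)e_b+\alpha e_a. \tag{10}$$

**The set $S$.** For a configuration of phase $i$, put $\psi=(C-i)\rho$. A state $(w,\ell)$ belongs to $S$ if some configuration admits $w$ and satisfies
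$$\ell\ge f(w)+\psi(w_a)e_a. \tag{11}$$
The parameters range over compact sets, all conditions are closed, and $\ell\le np\,\mathbf 1$. Hence $S$ is compact. An admitted $w$ has $w_a\le n^5s$, so $\rho(w_a)\ge1$. This proves part 2 of Proposition 5.

### A.2 Changing configurations

**Lemma 6.** *We have $f(w)\ge\frac12\mathbf 1$ in phase 0, and also in phase 1 whenever $w_b\le\xi$.*

*Proof.* In phase 0, this follows from (4) and (5). In phase 1, (4) gives $g\ge3\gamma(1-w_b/\tau)$. By (9) and $\tau\ge n^2\theta$,
$$U+\tau g\ge\tfrac12+\tfrac12\gamma\tau-3n\theta\ge\tfrac12+\theta .$$
By (6) and (9),
$$g+E\ge3\gamma-\xi/\tau+H-6n^2\xi\ge\kappa'\ln(\xi/\xi_0)-\xi/\theta .$$
If $\xi\le\theta^2$, the last expression is at least $-\theta$. Otherwise it is at least $\kappa'\ln(p\theta^3)-1\ge0$. The claim follows from (10). ∎

**Lemma 7.** *Let $(w,\ell)$ be a state with $\ell\ge\frac12\mathbf 1$. Suppose some index $a$ satisfies either $\ell_a\ge n^8$, or both $w_a\le\theta$ and $\ell_a\ge C+2$. Then $(w,\ell)\in S$.*

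*Proof.* In both cases $w_a\le n^{-8}$, since $w_a\ell_a\le1$. Use phase 0 with $\sigma=w_a$, taking the carrier light if $w_a\le\theta$ and heavy otherwise. This configuration admits $w$, and $f(w)\le\frac12\mathbf 1+4\gamma e_a$. In the light case, $\psi(w_a)\le C+\frac12$ and $\ell_a\ge C+2$. In the heavy case, $\psi(w_a)=Cn^5$ and $\ell_a\ge n^8$. So (11) holds. ∎

Given $w\in W$, let $a$ index a smallest coordinate. Lemma 7 applies to $\ell=\frac12\mathbf 1+e_a/(2w_a)$, since $\ell_a\ge p/2\ge n^8$. This proves part 1.

**Lemma 8.** *Suppose a configuration admits $w$. If $w'\in N(w)$ and the state $(w',\ell')$ satisfies $\ell'\ge f(w')+\psi(w'_a)e_a$, then $(w',\ell')\in S$.*

*Proof. Phase 0.* If $w'_a\le n^2s$, keep the configuration. Otherwise pass to phase 1 with the same carrier, with $b$ the index of a smallest coordinate of $w'$, and with
$$\tau=w'_a\in[n^2s,n^3s],\qquad\xi=\xi_0,\qquad H=-3\gamma .$$
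Since $w'_b\le1/p<\tau$, we have $b\ne a$. Since $1/p\le\xi_0\le\theta/R$, the new configuration admits $w'$. By (4) and (9), the coefficients in (10) at $w'$ satisfy
$$U+\tau g\le\tfrac12+\tfrac12\gamma\tau+2n\theta,\qquad g+E\le6n^2\xi_0+\theta\le2\theta,\qquad\alpha\le\rho(w'_a).$$
By (4) and (5), every coordinate of the old loss at $w'$ is at least
$$\tfrac12+\gamma(\tau-3\sigma)\ \ge\ \tfrac12+\tfrac12\gamma\tau+2n\theta+2\theta,$$
where we used $\tau\ge n^2s$. The term $\alpha e_a$ is covered by the decrease of $\psi$ from $C\rho$ to $(C-1)\rho$. So (11) holds for the new configuration.

*Phase 1.* If $w'_b>\xi$, we first update $\xi$ and $H$. Put
$$\xi'=w'_b\le\theta,\qquad H'=E-\tfrac12(1-\tfrac2n),$$
where $E$ is evaluated at $w'$ with the old parameters. With $t=\xi'/\xi\in(1,R]$,
$$H'-H=P(\xi')-P(\xi)+(1-\tfrac2n)\,\kappa(t)\ln t .$$
Here $\kappa(R)\le\kappa(t)\le\frac14$, and
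$$|P(\xi')-P(\xi)|\le6n^2\theta\ln t\le\frac{\ln t}{2n}.$$
Hence $\kappa'\ln t\le H'-H\le\ln t$, so $(\xi',H')$ satisfies (6). By the choice of $H'$, the update leaves $E$ unchanged at $w'$. By (8) it leaves $U$ unchanged, and therefore also $f(w')$.

We may thus assume $w'_b\le\xi\le\theta$, and Lemma 6 gives $\ell'\ge\frac12\mathbf 1$. If the configuration admits $w'$, we are done. Otherwise one of two cases occurs.

- If $\xi>\theta/R$, an update took place and $w'_b=\xi$. Then
$$\ell'_b\ge E\ge H\ge\kappa'\ln(p\theta^2/R)-3\gamma\ge C+2.$$
- If $w'_a>n^2\tau$, the valley alone gives $\ell'_b\ge g\ge\gamma n^2/2\ge C+2$.

In both cases Lemma 7 applies to the index $b$. ∎

### A.3 Maintaining the carrier's loss

The next lemma supplies the term $\psi(w_a)e_a$ at small cost. On the other sources, it uses only the loss in excess of (11).

**Lemma 9.** *Let $(w,\ell)\in S$ with $\ell\le n^9\mathbf 1$. Fix a configuration witnessing its membership, and put $r=\ell-f(w)-\psi(w_a)e_a\ge0$. There is a list of at most two cells such that:*

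- *its cost is at most $\mathbf 1/n$;*
- *its loss at $w$ is at most $r+\psi(w_a)e_a$;*
- *the $a$th coordinate of its loss is at least $\psi(w'_a)$ at every $w'\in N(w)$.*

*Proof.* For a heavy carrier, use the cell $(e_a,(C-i)n^5\sigma\mathbf 1)$. Its cost is at most $n^{-2}\mathbf 1$, and its loss at $w'$ is exactly $\psi(w'_a)e_a$.

For a light carrier, $w_a\le n^5\theta$. Adding the costs of the configuration and using (2) gives $w\cdot f(w)\le\frac23$, and so $w\cdot r\ge\frac14$. Define
$$B=\frac{C-i}{n^2},\qquad\omega=n^{-4},\qquad G=(1+\omega)(\psi(w_a)-B),$$
$$\zeta=\frac{G\omega}{1+\omega},\qquad V=\frac{Gw_a}\omega,\qquad v=\frac V{w\cdot r}\,r .$$
Then $B\le G\le n$, $\zeta\le2B/n^2$ and $V\le n^{-12}$. Consequently $v\le r$ and $v\le4n^{-3}\mathbf 1$. Use the cells
$$\Big(v+Ge_a,\ (1+\omega)\Big[\big(1-\tfrac BG\big)v+\tfrac BGV\mathbf 1\Big]\Big),\qquad\Big(e_a,\ \frac{(B-\zeta)w_a}V\,v\Big).$$
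Their cost is at most $3v+2V\mathbf 1\le\mathbf 1/n$. Their loss at $w$ is
$$v+(G+B-\zeta)e_a=v+\psi(w_a)e_a.$$

For $w'\in N(w)$, put
$$t=\frac{w'_a}{w_a},\qquad T=\frac{v\cdot w'}V,\qquad y=\frac tT\le R^2,\qquad\varphi=\frac{1+\omega}{1+\omega y}.$$
The $a$th loss at $w'$ is at least
$$(G-B)\varphi+B\varphi/T+(B-\zeta)/y .$$
Apply $x\ge1+\ln x$ to $\varphi$ and to $\varphi/T$. Then use $G\ln\varphi\ge G(1-1/\varphi)=-\zeta(y-1)$. The resulting lower bound is
$$G-B\ln t+\Big[B\ln y-\zeta(y-1)+\frac{B-\zeta}y\Big].$$
The derivative of the bracket is $(y-1)(B-\zeta-\zeta y)/y^2$. Since $\zeta(1+R^2)\le B$, its minimum on $(0,R^2]$ is at $y=1$. The loss is therefore at least
$$G+B-\zeta-B\ln t=\psi(w_a)-B\ln t=\psi(w'_a).\qquad∎$$

*Proof of Proposition 5, part 3.* Let $(w,\ell)\in S$. By Lemma 6, $\ell\ge\frac12\mathbf 1$.

If $\max_k\ell_k>n^9$, use the cells $(\mathbf 1,\frac12\mathbf 1)$ and $(\ell-\frac12\mathbf 1,\frac12\mathbf 1)$. Their loss at $w$ is $\ell$. At $w'\in N(w)$, it is at least $\frac12\mathbf 1+(\ell-\frac12\mathbf 1)/R$, which has a coordinate of size at least $n^8$. By (2) it defines a state, and Lemma 7 applies.

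Otherwise, take the cells of a witnessing configuration together with those of Lemma 9. In phase 1, the cost to $b$ is at most $1-2/n+4\gamma\tau+1/n\le1$. Every other cost, in either phase, is at most $\frac12+\gamma+2/n\le1$. The loss at $w$ is at most $\ell$.

Let $d\ge0$ be $\ell$ minus this loss, and let $q\ge0$ be $\mathbf 1$ minus this cost. By (2), $w\cdot d=w\cdot q$. If $d=0$, then $q=0$. If $d\ne0$, add the cell $(d,q)$, whose loss at $w$ is $d$. The list now has at most seven cells, cost $\mathbf 1$, and loss $\ell$ at $w$. At each $w'\in N(w)$, its loss defines a state and is at least $f(w')+\psi(w'_a)e_a$. Lemma 8 completes the proof. ∎

## Appendix B. Proof of Theorem 1

An arbitrary objective can be sensitive to the difference between $-\ln h$ and $1-h$. We therefore realize one loss vector exactly, and we enlarge $S$ to absorb the error elsewhere.

If the bound in Theorem 1 is not positive, a global minimum on any $\epsilon$-accurate instance of the stated size suffices. Otherwise $\ln p>A\ln\ln p$ and $\kappa(R)\ln p>A$. The latter implies $\ln p>4A$ and $\ln R<(\ln p)/(2A)$. For $A$ large enough, (3) then holds with
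$$R_1=R(1+1/\ln p)$$
in place of $R$. We use Appendix A with $R_1$, so that $n=R_1\ln p$. Put
$$\nu=\frac1{np^4},\qquad\Pi=\Big(1-\frac1n\Big)I+\frac1{np}\mathbf 1\mathbf 1^{\!\top}.$$
The matrix $\Pi$ is symmetric and stochastic, and it maps $\Delta$ bijectively onto $W$.

**Lemma 10.** *Take at most nine cells with cost at most $(1-3\nu)\mathbf 1$ and loss $f$, and fix $w^0\in W$. There are an $\epsilon$-accurate instance and a function $\operatorname{err}\colon W\to[-\nu,\nu]^p$ with $\operatorname{err}(w^0)=0$ such that, for all $z\in\Delta$ and $w=\Pi z$,*
$$L(z)=\epsilon\,\Pi\big(f(w)+\operatorname{err}(w)+2\nu\mathbf 1\big).$$

*Proof.* Let $\mathcal Y=\{0,1\}$, with true label $1$ everywhere. We specify the probabilities assigned to that label. Rescale each $d$ to have coordinate sum one, which does not change the loss. For each cell $(d,q)$, create a point $x$ with
$$\mathscr D_k(x)=\frac{(\Pi d)_k}{20},\qquad h_k(x,1)=1-20\epsilon\,\frac{(\Pi q)_k}{(\Pi d)_k}.$$
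These predictions lie in $[1-\mu,1]$, where $\mu=20\epsilon np$. Since $\epsilon\le p^{-7}$ and $20n^3\le p$, we have $\mu np\le\nu$. By symmetry of $\Pi$,
$$h_z(x,1)=1-20\epsilon\,\frac{q\cdot w}{d\cdot w}.$$
For $0\le t\le\mu$,
$$t\le-\ln(1-t)\le(1+\mu)t. \tag{12}$$
So these points contribute $\epsilon\Pi(f(w)+\phi(w))$ to $L(z)$, for some $\phi$ with $0\le\phi(w)\le\mu f(w)\le\nu\mathbf 1$. They contribute at most $(1+\mu)(1-3\nu)\epsilon\le(1-2\nu)\epsilon$ to each $\mathcal L(\mathscr D_k,h_k)$.

Next add points $x_1,\dots,x_p$ with $\mathscr D_k(x_j)=\Pi_{kj}/4$. At $x_j$, all sources predict $\exp(-4\epsilon(\nu-\phi_j(w^0)))$. This adds $\epsilon\Pi(\nu\mathbf 1-\phi(w^0))$ to $L(z)$, and at most $\epsilon\nu$ to each source's own loss.

Each source has so far used mass at most $\frac9{20}+\frac14$. Put the rest on one more point, where all sources predict $1$. Finally, multiply every $h_k(x,1)$ by $e^{-\epsilon\nu}$. This places all predictions in $(0,1)$ and adds exactly $\epsilon\nu$ to every loss. Take $\operatorname{err}(w)=\phi(w)-\phi(w^0)$. ∎

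**Choice of the instance.** Let $\|\cdot\|$ be the Euclidean norm. Let $S^+$ consist of the pairs $(w,\ell)$ with
$$\ell=\Big(1-\frac8n\Big)\ell^0+\frac{2-\|w\|^2}n\,\mathbf 1+r, \tag{13}$$
where
$$(w,\ell^0)\in S,\qquad r\ge0,\qquad w\cdot r\le\frac{2(1+\|w\|^2)}n .$$
This set is compact. Choose $(w,\ell)\in S^+$ minimizing
$$\Psi\big(\Pi^{-1}w,\ \epsilon\Pi(\ell+2\nu\mathbf 1)\big),$$
and fix $\ell^0$ and $r$ as in (13). The minimum is finite by part 1 of Proposition 5.

Take the list given by Proposition 5 for $(w,\ell^0)$, with loss $f^*$, and multiply its costs by $1-8/n$. Define
$$q^1=\frac{(2+\|w\|^2)\mathbf 1-2w}n,\qquad q^2=\frac{2(1-\|w\|^2)\mathbf 1+4w}n .$$
Their coordinates lie in $[0,3/n]$ and $[0,4/n]$ respectively. Add the cell $(\mathbf 1,q^1)$. If $r\ne0$, also add the cell $(r,\vartheta q^2)$, where $\vartheta=(w\cdot r)/(w\cdot q^2)\le1$.

The total cost is at most $(1-1/n)\mathbf 1\le(1-3\nu)\mathbf 1$, and the total loss $f$ satisfies $f(w)=\ell$. Apply Lemma 10 with $w^0=w$. On the resulting instance, $F(\Pi^{-1}w)$ equals the minimum above.

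**Existence of a local minimum.** Let $w'\in N(w)$ and $D=\|w'-w\|^2$. Then
$$q^1\cdot w'=\frac{2-\|w'\|^2+D}n,\qquad q^2\cdot w'=\frac{2(1+\|w'\|^2-D)}n .$$
So $f(w')+\operatorname{err}(w')$ has the form (13) at $w'$, with $f^*(w')$ in place of $\ell^0$ and with remainder
$$r'=\frac Dn\mathbf 1+\operatorname{err}(w')+r''.$$
Here $r''\ge0$ is the loss of the cell $(r,\vartheta q^2)$ at $w'$, or zero if $r=0$. If $D\ge p^{-4}$, then $D/n\ge\nu$. In that case $r'\ge0$ and, by (2),
$$w'\cdot r'\le\frac Dn+\nu+q^2\cdot w'\le\frac{2(1+\|w'\|^2)}n .$$
Thus $(w',f(w')+\operatorname{err}(w'))\in S^+$, which gives $F(\Pi^{-1}w')\ge F(\Pi^{-1}w)$.

Let $w^*$ minimize $F\circ\Pi^{-1}$ over $\{w'\in W:\|w'-w\|\le p^{-2}\}$. By the preceding inequality, it minimizes this function over all of $N(w)$.

Moreover, $|w^*_k/w_k-1|\le n/p$ for all $k$. Since $R_1=R(1+1/\ln p)$, the set $N(w)$ contains a neighborhood of $w^*$ in $W$, as well as every $w'\in W$ with $w^*/R\le w'\le Rw^*$. The matrix $\Pi$ preserves coordinatewise inequalities, so $z^*=\Pi^{-1}w^*$ is an $R$-local minimum.

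**Its loss.** We have $(w^*,f^*(w^*))\in S$. Part 2 of Proposition 5 and Lemma 10 give
$$\max_kL_k(z^*)\ge\epsilon(1-\tfrac1n)(1-\tfrac8n)(C-1)\ge\epsilon(C-4).$$
Since $\kappa(R_1)\ln R_1\le\frac12$,
$$C\ge\kappa(R_1)(\ln p-66\ln\ln p)-37 .$$
Finally, $y\mapsto\kappa(e^y)$ has bounded derivative, so $\kappa(R_1)\ge\kappa(R)-O(1/\ln p)$. This proves Theorem 1. ∎

## Appendix C. Fixed accuracy and the squared loss

*Proof of Corollary 2.* (a) Make the sources $p',\dots,p$ identical. Then $h_z$ depends only on the vector $z'$ obtained by adding their weights. Define $\Psi'(z',L')$ as the minimum of $\Psi(z,L)$ over all $z$ that give $z'$, where $L$ extends $L'$ by repeating its last coordinate.

By compactness of $\Delta$, the function $\Psi'$ is lower semicontinuous, and it is an objective for $p'$ sources. Apply Theorem 1 to $\Psi'$ and choose a minimizing $z$ above the resulting $z'$. The map $z\mapsto z'$ is continuous and preserves coordinatewise ratio bounds. Hence $z$ is an $R$-local minimum for $\Psi$.

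(b) Fix $p_0$ such that the factor in Theorem 1 is at least $2$ for $R=1$. By the argument of (a), it suffices to treat $p=p_0$. Put $\epsilon_1=p_0^{-7}$ and $\epsilon_0=\epsilon/(1+\epsilon_1)$.

Repeat the construction of Lemma 10 with $\epsilon_1$ in place of $\epsilon$ and with true label $0$. At the cell points and the last point, replace each prediction $1-t$ by $\sqrt{\epsilon_0}(1+t/2)$. Its squared loss is $\epsilon_0(1+t+t^2/4)$, and $t+t^2/4$ obeys the bounds in (12). At $x_j$, use a common prediction with loss $\epsilon_0(1+4\epsilon_1(\nu-\phi_j(w^0)))$. Omit the final multiplication.

The instance is $\epsilon$-accurate, and
$$L(z)=\epsilon_0\big[\mathbf 1+\epsilon_1\Pi(f(w)+\operatorname{err}(w)+\nu\mathbf 1)\big].$$
The rest of Appendix B applies with this affine map inside $\Psi$. It gives a local minimum with loss at least $\epsilon_0(1+2\epsilon_1)$, so we may take $c_0=\epsilon_1/(1+\epsilon_1)$. ∎

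**The bound $4\epsilon$.** For the squared loss, let $Q(z)=z\cdot L(z)$, which is homogeneous of degree one. Differentiation and the Cauchy–Schwarz inequality give
$$\partial_kQ=2\,\mathbb E_{\mathscr D_k}[(h_z(x)-y)(h_k(x)-y)]-L_k\le2\sqrt{\epsilon L_k}-L_k .$$
At a stationary point on $\Delta$, we have $\partial_kQ\ge z\cdot\nabla Q=Q\ge0$. Hence $L_k\le4\epsilon$ for every $k$.

## Appendix D. Analysis of the algorithms

### D.1 Proof of Proposition 3

Let $r_0=1/(p-1)$ and $H=\sqrt{p-1}/4\ge4$. Consider the cells
$$(\mathbf 1-e_1+He_1,\ \mathbf 1-e_1),\qquad(e_1+r_0(\mathbf 1-e_1),\ e_1).$$
Their cost is $\mathbf 1$. With $r=z_1/(1-z_1)$, their loss satisfies
$$f_1=\frac H{1+Hr}+\frac r{r+r_0},\qquad f_k\le1+r_0\quad(k>1).$$
Since $H^2r_0=1/16$, we have $f_1\ge H-3/16$ whenever $r\le3r_0$. In that region $\Psi_0(z,f(z))=f_1-1$. The uniform vector has $r=r_0$. The value of $f_1$ at $r=3r_0$ exceeds its value at $r=r_0$ by at least $\frac14-2H^2r_0=\frac18$.

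Realize each cell by a point with
$$\mathscr D_k(x)=\frac{d_k}{3\max_jd_j},\qquad h_k(x,1)=1-(\epsilon-\epsilon^{3/2})\frac{q_k}{\mathscr D_k(x)}.$$
Put the remaining mass on a third point where all sources predict $1$, and multiply all these predictions by $e^{-\epsilon^2}$. For small $\epsilon$ the instance is $\epsilon$-accurate, and $L/\epsilon\to f$ uniformly on $\Delta$ as $\epsilon\to0$. Hence, for small $\epsilon$, the function $F$ is strictly larger on $\{r=3r_0\}$ than at the uniform vector, and $L_1\ge\epsilon(H-\frac14)$ on $\{r\le3r_0\}$.

A DC step minimizes a convex upper bound on $F$ that is tight at the current iterate. So $F$ never exceeds its initial value on the segments joining successive iterates. These segments cannot meet $\{r=3r_0\}$, and all iterates have $r<3r_0$. ∎

### D.2 Proof of Theorem 4

**Lemma 11.** *Let $s\ge0$ and $h\in(0,1)$ be random variables on a finite probability space. Put $\bar s=\mathbb E[s]$ and $\tilde s=\mathbb E[sh]/\mathbb E[h]$. Then*
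$$\bar s(\bar s-\tilde s)\le\tfrac14\,\mathbb E[s^2\ln(1/h)].$$

*Proof.* Call the right-hand side $M$. The inequality $\ln(1/t)\ge2(1-t)/(1+t)$ on $(0,1)$, applied to $t=\sqrt h$, gives
$$(1-\sqrt h)^2\le\tfrac14(1-h)\ln(1/h).$$
By the Cauchy–Schwarz inequality,
$$\mathbb E[s(1-\sqrt h)]\le\sqrt{M(1-\mathbb E[h])},\qquad\mathbb E[s\sqrt h]\le\sqrt{\bar s\,\tilde s\,\mathbb E[h]}.$$
Adding these and applying the same inequality once more gives $\bar s\le\sqrt{M+\bar s\tilde s}$. ∎

Let $z$ be stationary, so that $z>0$. By the minimax theorem, there is $\lambda\in\Delta$, supported on the indices attaining the maximum in $\Psi_\beta$, such that
$$\sum_k\lambda_k\big(\nabla L_k(z)-\beta e_k/z_k\big)\cdot(z'-z)\ge0\qquad\text{for all }z'\in\Delta .$$
Take $z'=\lambda$ and put $X=\sum_k\lambda_k^2/z_k$. Each $L_k$ is homogeneous of degree zero, so $\nabla L_k(z)\cdot z=0$. Therefore
$$\beta(X-1)\le\sum_k\lambda_k\,\nabla L_k(z)\cdot\lambda .$$

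For each $(x,y)$, draw $k$ with probability $z_k\mathscr D_k(x)/\mathscr D_z(x)$, and set $s=\lambda_k/z_k$ and $h=h_k(x,y)$. Then $\mathscr D_\lambda(x,y)=\bar s\,\mathscr D_z(x,y)$, and the derivative of $-\ln h_z(x,y)$ in direction $\lambda$ is $\bar s-\tilde s$. Lemma 11 gives
$$\sum_k\lambda_k\,\nabla L_k(z)\cdot\lambda=\sum_{x,y}\mathscr D_z(x,y)\,\bar s(\bar s-\tilde s)\le\frac14\sum_k\frac{\lambda_k^2}{z_k}\mathcal L(\mathscr D_k,h_k)\le\frac\epsilon4X .$$
With $\beta=(1+\delta)\epsilon/4$, this yields $X\le\chi$.

Let $\Lambda=\max_kL_k(z)$. By (1) and the Cauchy–Schwarz inequality,
$$\lambda\cdot L\le\Big(\sum_kz_kL_k\Big)^{1/2}\Big(\sum_k\frac{\lambda_k^2}{z_k}L_k\Big)^{1/2}\le\sqrt{\epsilon\chi\Lambda}.$$
By Jensen's inequality,
$$\sum_k\lambda_k\ln\frac1{z_k}=\sum_k\lambda_k\ln\frac{\lambda_k}{z_k}+\sum_k\lambda_k\ln\frac1{\lambda_k}\le\ln\chi+\ln p .$$
Since $\lambda$ is supported on maximizing indices,
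$$\Lambda\le\Psi_\beta(z,L(z))=\lambda\cdot L+\beta\sum_k\lambda_k\ln\frac1{z_k}\le\sqrt{\epsilon\chi\Lambda}+\beta\ln(p\chi).$$
It follows that $\sqrt\Lambda\le\sqrt{\epsilon\chi}+\sqrt{\beta\ln(p\chi)}$. ∎
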